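# A sharp geometric-mean error bound for goal-oriented truncation in Krylov-subspace recycling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carlberg, Forstall, and Tuminaro truncate recycled Krylov vectors by goal-oriented proper orthogonal decomposition (POD). They show that POD minimizes an upper bound for the output error of the Galerkin solution in the retained subspace. This work determines how small the error itself can be made. Consider a symmetric-positive-definite system with $n$ unknowns, $q$ outputs, and $s$ weighted snapshots whose output POD singular values are $\sigma_1\ge\dots\ge\sigma_s$. If $y<s$ and $n\ge s+q+y$, we construct a $y$-dimensional subspace whose Galerkin output error, uniformly over the weighted snapshot ellipsoid, is at most $(\sigma_1\cdots\sigma_{y+1})^{1/(y+1)}$. For every sequence of singular values, this bound is optimal in the worst case. The construction requires one convex program in an $s\times s$ matrix and no solves with the system matrix. The subspace generally leaves the span of the snapshots, and we show that the bound can fail for all subspaces inside that span. We also give a mean-square bound and a gap-free bound for relative perturbations of the system matrix.

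**Key words.** Krylov-subspace recycling, proper orthogonal decomposition, Galerkin projection, log-majorization

## 1. Introduction

This work concerns the choice of recycled subspace when the conjugate-gradient method is applied to many related symmetric-positive-definite systems and only a linear output of each solution is wanted. An augmented method begins each solve with a Galerkin projection onto a subspace built from earlier solves. Since storage is limited, that subspace must be truncated from time to time.

Deflation truncates to approximate eigenvectors [13, 15]. Carlberg, Forstall, and Tuminaro [6] instead apply goal-oriented POD [5] to the stored vectors. Their central result is that POD minimizes an upper bound for the Galerkin error, measured in the energy norm [6, Theorem 3.1] or in the output [6, Theorem 3.2]. For the energy norm, POD is known to minimize the actual worst-case error over the snapshot ellipsoid; see, e.g., [2, Proposition 1]. Outputs are harder, because the projection is orthogonal in one metric and the error is measured in another. The output bound of [6] absorbs this mismatch into an additive term that does not decay with the POD singular values. That term is in general infinite when there are fewer outputs than unknowns (Section 2.2).

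Other goal-oriented methods do not supply a Galerkin bound in terms of these singular values. Balanced POD [14] attains the error $\sigma_{y+1}$ with $y$ vectors, but it uses different trial and test spaces, which the augmented conjugate-gradient method does not allow. Direct optimization of the basis [4] is nonconvex. Primal–dual spaces [16] bound the output error by a product of two energy errors. This product is sometimes smaller than our bound, but it can be arbitrarily large while the POD singular values stay fixed (Section 5).

We determine the optimal guarantee. Let $g_y:=(\sigma_1\cdots\sigma_{y+1})^{1/(y+1)}$. The contributions are as follows.

- If $n\ge s+q+y$, we construct a $y$-dimensional subspace whose Galerkin output error over the snapshot ellipsoid is at most $g_y$ (Theorem 3.1 and Corollary 3.2). No condition number, spectral gap, or mismatch term appears. The theorem also covers mixed output–energy metrics and all unitarily invariant norms.
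- We prove two lower bounds.
  - For every sequence of singular values, the worst-case bound $g_y$ cannot be lowered, even by using arbitrary symmetric rank-$y$ approximate inverses (Theorem 3.3).
  - Galerkin projection inside the snapshot span can lose a factor arbitrarily close to $\sqrt2$ (Theorem 3.4).
- Under the same dimension condition, we bound the error when the subspace is built from a previous matrix and inexact weights (Theorem 3.5).

The proof relaxes the projector to a symmetric contraction, selects the contraction by a convex program, and turns it back into a projector by the classical dilation of Halmos [10]. The optimality conditions form a semidefinite complementarity problem, a nonlinear relative of those in [9]. For the energy metric, the program is reverse water-filling [7]. For the output metric, its solution is the contraction that Alfonsi and Jourdain [1] use to describe Wasserstein projections of Gaussian measures. The main new step, to our knowledge, is a sharp bound on the number of eigenvalues of this contraction that differ from one (Theorem 4.1). Determinant arguments leading to geometric means are familiar from the analysis of greedy reduced bases [8].

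Section 2 formulates the problem, and Section 3 states the error bounds. Section 4 gives the algorithm, Section 5 gives examples, and Section 6 concludes. All proofs are in Appendix A. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_\Theta^2:=x^T\Theta x$, and $\preceq$ for the Loewner order. A calligraphic letter denotes the range of the corresponding matrix. Theorem numbers for [6] refer to the arXiv version.

## 2. Problem formulation

Consider one system $Ax^\star=b$ of the sequence, with $A\in\mathbb R^{n\times n}$ symmetric positive definite. Let $C\in\mathbb R^{q\times n}$ be the output matrix and $\bar x$ the initial guess, and put $x:=x^\star-\bar x$.

### 2.1. Augmenting-subspace error

Given a basis $Y\in\mathbb R^{n\times y}$, the augmented conjugate-gradient method first computes $\bar x+P_A^{\mathcal Y}x$, where
$$
P_A^{\mathcal Y}:=Y(Y^TAY)^{-1}Y^TA .
$$
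As in [6], we study the error $(I-P_A^{\mathcal Y})x$ of this solution.

Let $Z\in\mathbb R^{n\times s}$ hold linearly independent snapshots $z_i$, and let $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_s)$ hold their weights. Snapshots of weight zero are discarded, so $B:=Z\Gamma$ has full column rank. Let $\Theta\succeq0$ be the metric in which the error is measured. The output metric is $\Theta=C^TC$, and the energy metric is $\Theta=A$. Define
$$
E(\mathcal Y):=\Theta^{1/2}(I-P_A^{\mathcal Y})B. \tag{2.1}
$$
Then $\|E(\mathcal Y)\|$ is the largest error over the *snapshot ellipsoid* $\{B\xi:\|\xi\|\le1\}$. Likewise, $\|E(\mathcal Y)\|_F^2$ is the sum of the squared errors of the weighted snapshots.

### 2.2. POD truncation

Let $\sigma_1^2\ge\dots\ge\sigma_s^2$ be the eigenvalues of $B^T\Theta B$, with $\sigma_i\ge0$ and eigenvectors $v_i$. POD retains the span of $Bv_1,\dots,Bv_y$. Throughout, $1\le y<s$ and
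$$
g_y:=(\sigma_1\sigma_2\cdots\sigma_{y+1})^{1/(y+1)} . \tag{2.2}
$$
By the Eckart–Young theorem, every $y$-dimensional subspace satisfies $\|E(\mathcal Y)\|\ge\sigma_{y+1}$.

For $\Theta=C^TC$, the bound minimized in [6, Theorem 3.2] has three parts. They are the tail $\sqrt s\,(\sum_{i>y}\sigma_i^2)^{1/2}$, a term for the part of the solution that the snapshots miss, and the term $\alpha\|CZ\gamma\|$, where
$$
\alpha:=\sup_{\dim\mathcal Y=y}\ \sup_{Cx\neq0}\frac{\|C(P_A^{\mathcal Y}-Y(CY)^+C)x\|}{\|Cx\|}.
$$

If $0<\operatorname{rank}C<n$, then $\alpha=\infty$. To see this, take $0\ne x_0\in\ker C$ and a vector $u$ that is $A$-orthogonal to $x_0$ and has $Cu\neq0$. Let $\mathcal Y$ be spanned by $x_0+u$ and by $y-1$ independent vectors that are $A$-orthogonal to both $x_0$ and $u$. As $x\to x_0$, the denominator tends to zero and the numerator does not.

## 3. The geometric-mean bound

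### 3.1. Upper bound

The construction uses $y$ directions that are decoupled from the snapshots.

**Assumption 1.** There are $\mu\ge0$ and $D\in\mathbb R^{n\times y}$ such that
$$
D^TAD=I,\qquad Z^TAD=Z^T\Theta D=0,\qquad D^T\Theta D\preceq\mu I,\qquad Z^T\Theta Z\succeq\tfrac{\mu}{2}Z^TAZ .
$$

*Remark 1.* If $\Theta=C^TC+\mu A$ with $\mu\ge0$, then Assumption 1 holds whenever $n\ge s+q+y$. One takes any $y$ $A$-orthonormal vectors in $\ker C\cap\ker(Z^TA)$. This condition is mild: the output experiments in [6] have $n>27{,}000$, $q=y=100$, and a storage threshold of 200 vectors.

For an arbitrary $\Theta\succeq0$, suppose that $n\ge2s+y$. Let $\theta$ be the $(2s+y)$th smallest eigenvalue of the pencil $(\Theta,A)$. The orthogonality conditions impose at most $2s$ constraints on the span of the lowest $2s+y$ eigenvectors. Hence the larger metric $\Theta+\theta A$ satisfies Assumption 1 with $\mu=2\theta$.

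**Theorem 3.1.** *Under Assumption 1, Algorithm 1 of Section 4 returns a subspace $\mathcal Y\subseteq\mathcal Z\oplus\mathcal D$ of dimension $y$ such that*
$$
\|E(\mathcal Y)\|\le g_y=(\sigma_1\cdots\sigma_{y+1})^{1/(y+1)} . \tag{3.1}
$$
*Moreover, let $e_1\ge\dots\ge e_s$ be the singular values of $E(\mathcal Y)$. Put $\tilde\sigma_i:=g_y$ for $i\le y+1$ and $\tilde\sigma_i:=\sigma_i$ otherwise. Then*
$$
e_1\cdots e_m\le\tilde\sigma_1\cdots\tilde\sigma_m,\qquad m=1,\dots,s. \tag{3.2}
$$
*Consequently, every unitarily invariant norm of $E(\mathcal Y)$ is at most that of a matrix of the same size with singular values $\tilde\sigma_i$. In particular,*
$$
\sum_{i=1}^s\|(I-P_A^{\mathcal Y})\gamma_iz_i\|_\Theta^2\le(y+1)g_y^2+\sum_{i>y+1}\sigma_i^2 . \tag{3.3}
$$

The following consequence is the direct counterpart of [6, Theorem 3.2]. Put $\beta:=\|CA^{-1/2}\|$.

**Corollary 3.2.** *Let $\Theta=C^TC$ and $n\ge s+q+y$, and let $\mathcal Y$ be the subspace of Theorem 3.1 with $\mu=0$. For every decomposition $x^\star-\bar x=Zc+d$,*
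$$
\|Cx^\star-C(\bar x+P_A^{\mathcal Y}x)\|\le g_y\|\Gamma^{-1}c\|+\beta\|d\|_A . \tag{3.4}
$$
*For the ideal weights of [6], one may take $c=\gamma$, and the first term is $\sqrt s\,g_y$.*

Thus the term containing $\alpha$ disappears. For solutions in the snapshot span, the output is exact as soon as $\sigma_{y+1}=0$.

### 3.2. Lower bounds

One might hope to replace $g_y$ by $\sigma_{y+1}$ or by the POD tail. The next result rules this out. It covers all Galerkin projections, since $P_A^{\mathcal Y}=SA$ with $S=Y(Y^TAY)^{-1}Y^T$.

**Theorem 3.3.** *Fix $\sigma_1\ge\dots\ge\sigma_s\ge0$, integers $1\le y<s\le n$, a symmetric-positive-definite $A\in\mathbb R^{n\times n}$, and $\varepsilon\in(0,1)$. There are $A$-orthonormal snapshots $Z$, positive weights $\Gamma$, and $C\in\mathbb R^{s\times n}$ such that $CZ\Gamma$ has singular values $\sigma_1,\dots,\sigma_s$ and*
$$
\|C(I-SA)Z\Gamma\|\ge(1-\varepsilon)g_y
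$$
*for every symmetric $S\in\mathbb R^{n\times n}$ of rank at most $y$.*

For $n\ge2s+y$, Theorems 3.1 and 3.3 therefore give the exact value
$$
\sup_{(Z,\Gamma,C)}\ \min_{\dim\mathcal Y=y}\|C(I-P_A^{\mathcal Y})Z\Gamma\|=(\sigma_1\cdots\sigma_{y+1})^{1/(y+1)} . \tag{3.5}
$$
The supremum runs over problems with $s$ snapshots, $s$ outputs, and the prescribed singular values.

*Remark 2.* If $\sigma_i\le c\,i^{-p}$ with $p>0$, then $g_y\le c\,e^p(y+1)^{-p}$, so algebraic rates are preserved. If $\sigma_i=c\,\rho^{i-1}$ with $0<\rho<1$, then $g_y=c\,\rho^{y/2}$, whereas $\sigma_{y+1}=c\,\rho^y$. For geometric decay, using equal trial and test spaces thus costs exactly half of the exponent in the worst case.

The ideal output subspace in [6, Eq. (3.2)] ranges over all $y$-dimensional subspaces of $\mathbb R^n$, while the POD subspace lies in $\mathcal Z$. The larger class is necessary for (3.1).

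**Theorem 3.4.** *For every $\kappa<\sqrt2$, there is a problem with $\Theta=C^TC$ and $n\ge s+q+1$ in which every one-dimensional subspace $\mathcal Y\subseteq\mathcal Z$ satisfies $\|E(\mathcal Y)\|>\kappa g_1$.*

### 3.3. Computable ingredients

In practice, truncation uses the previous matrix $A$, and the next projection uses a new matrix $A'$. In [6, Theorem 3.5], this change is controlled by a distance between subspaces that involves a spectral gap and condition numbers. Theorem 3.1 lets us bound the output error directly, without either.

**Theorem 3.5.** *Let $n\ge s+q+y$ and $0\le\varepsilon<1$. Put $\mu:=\beta^2\varepsilon^2/(1-\varepsilon^2)$, and let $\mathcal Y$ and $g_y$ be those of Theorem 3.1 for $\Theta=C^TC+\mu A$. Then, for every symmetric $A'$ with $(1-\varepsilon)A\preceq A'\preceq(1+\varepsilon)A$ and every $x=Zc+d$,*
$$
\|C(I-P_{A'}^{\mathcal Y})x\|\le\sqrt2\,g_y\|\Gamma^{-1}c\|+\frac{\beta\|d\|_A}{\sqrt{1-\varepsilon^2}} .
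$$

Errors in the weights enter only through $\|\Gamma^{-1}c\|$.

## 4. Two-stage truncation algorithm

Define
$$
R:=(B^TAB)^{1/2},\qquad W:=BR^{-1},\qquad F:=W^T\Theta W .
$$
Then $W^TAW=I$, $B=WR$, and $RFR=B^T\Theta B$. The last condition of Assumption 1 reads $F\succeq\frac\mu2I$.

### 4.1. Stage 1

Given a target error $\tau>0$, stage 1 solves the following problem over symmetric $s\times s$ matrices:
$$
\underset{X\succeq I}{\text{minimize}}\quad
\phi(X):=\tau^2\operatorname{tr}(R^{-2}X)+\operatorname{tr}\big((F-\mu I)X^{-1}\big)-\mu\log\det X . \tag{4.1}
$$
The problem has no rank constraint, but its solution differs from the identity by a matrix of controlled rank.

**Theorem 4.1.** *Let $\tau>0$, $\mu\ge0$, and $F\succeq\frac\mu2I$. Problem (4.1) is convex and has a minimizer. For any minimizer $X$, put*
$$
Q:=X^{-1},\qquad k:=\operatorname{rank}(I-Q),\qquad H:=R\big(QFQ+\mu Q(I-Q)\big)R .
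$$
*Then the following hold.*

1. *$H\preceq\tau^2I$.*
2. *Either $k=0$ or $\tau^k<\sigma_1\cdots\sigma_k$. In particular, $k\le y$ whenever $\tau\ge g_y$.*
3. *For $\max\{k,1\}\le m\le s$, the product of the $m$ largest eigenvalues of $H$ is at most $(\sigma_1\cdots\sigma_m)^2$.*

For $\mu=0$ and nonsingular $F$, the matrix $Q$ is the contraction of [1] associated with the covariances $F$ and $\tau^2R^{-2}$. In that case, item 1 is the domination property stated there.

### 4.2. Stage 2

Let $t_1\le\dots\le t_s$ be the eigenvalues of $Q$, with orthonormal eigenvectors $u_i$. If $k\le y$, then $t_i=1$ for $i>y$. Denoting the columns of $D$ by $d_i$, stage 2 forms
$$
Y:=\Big[\sqrt{1-t_i}\,Wu_i+\sqrt{t_i}\,d_i\Big]_{i=1}^y . \tag{4.2}
$$
This basis satisfies $Y^TAY=I$.

### 4.3. Overall algorithm

> **Algorithm 1.** *Input:* $A,\Theta,Z,\Gamma,y$, and $\mu,D$ as in Assumption 1.
>
> 1. Compute $R$, $W$, $F$, and $g_y$.
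> 2. If $g_y>0$, solve (4.1) with $\tau=g_y$ and set $Q=X^{-1}$. If $g_y=0$, let $Q$ be the orthogonal projector onto $\ker F$.
> 3. Return the basis (4.2).

For the output metric, the reduced data are $Z^TAZ$ and $CZ$. The matrix $D$ comes from a null-space computation followed by $A$-orthonormalization. No system with the matrix $A$ is solved.

*Remark 3.* Any smaller $\tau>0$ that gives $k\le y$ may be used in step 2, and it certifies $\|E(\mathcal Y)\|\le\tau$. For $\Theta=A$ and $\mu=1$, we have $F=I$. Then $Q$ is obtained by applying $r\mapsto\min\{1,\tau^2/r^2\}$ to $R$, and $W\operatorname{range}(I-Q)$ is the $k$-dimensional POD subspace. The choice $\tau=\sigma_{y+1}$ gives $k\le y$, so the method recovers the known optimal energy error.

*Remark 4.* Stage 2 can be omitted if a regularized reduced solve is acceptable. Take $\mu=0$ in step 2 and put $S:=W(I-Q)W^T$. This matrix is positive semidefinite, has rank at most $y$, and has range in $\mathcal Z$. Since $(I-SA)B=WQR$, we obtain $\|\Theta^{1/2}(I-SA)B\|\le g_y$. This holds for every $\Theta\succeq0$ and every $n\ge s$, without Assumption 1. It is sharp by Theorem 3.3.

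## 5. Examples

In both examples, $A=I$, $\Theta=C^TC$, and $Z$ consists of the first $s$ coordinate vectors. The matrix $C$ is extended by zero columns so that $n\ge s+q+y$.

### 5.1. Comparison with output-oriented POD

Take $s=2$, $y=1$, $\Gamma=\operatorname{diag}(1,t^{-1/2})$, and $C=[1\ \ t]$ with $t>1$. Then $\sigma_1=\sqrt{1+t}$ and $\sigma_2=0$. The POD subspace is spanned by $(1,1)^T$, and its Galerkin error over the ellipsoid is
$$
\tfrac12(t-1)\sqrt{1+1/t}.
$$
As $t\to\infty$, this exceeds by an unbounded factor even the error $\sigma_1$ obtained without recycling. Algorithm 1 has error $g_1=0$.

### 5.2. Comparison with primal–dual spaces

Applying the product estimate of [16, Proposition 2.1 and Remark 2.15] with optimal primal and dual spaces gives the bound
$$
\min_{i+j=y}\sigma_{i+1}(CA^{-1/2})\,\sigma_{j+1}(A^{1/2}B),
$$
where $\sigma_i(\cdot)$ denotes the $i$th singular value. Take $s=2y+2$, $\Gamma=\operatorname{diag}(tI_{y+1},t^{-1}I_{y+1})$ with $t>1$, and $C=\Gamma^{-1}$. This bound equals $t^2$, whereas $g_y=1$.

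## 6. Conclusions

When $n\ge s+q+y$, the geometric mean of the first $y+1$ POD singular values is an attainable bound for the Galerkin output error over the snapshot ellipsoid. No smaller function of the singular values is a valid bound for all such problems. One small convex program produces a subspace that meets it.

The optimality is a worst-case statement for given singular values, and the algorithm need not find the best subspace for each problem. The bounds concern the augmenting-subspace solution in exact arithmetic, not the later Krylov iterations. We leave open whether unregularized Galerkin projection inside $\mathcal Z$ always attains $\kappa g_y$ for an absolute constant $\kappa$. By Theorem 3.4, such a constant must be at least $\sqrt2$.

## Appendix A. Proofs

We begin with Theorem 4.1, on which the upper bounds rest.

**Proof of Theorem 4.1.**

*Step 1: existence and convexity.* For $X\succeq I$,
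$$
\phi(X)\ge\tau^2\|R\|^{-2}\operatorname{tr}X-\mu s-\mu s\log\operatorname{tr}X .
$$
Thus $\phi$ is continuous and coercive on the closed feasible set, and it attains its minimum.

Let $X$ be feasible, $Q=X^{-1}$, and $\Delta$ symmetric. Put $J:=Q^{1/2}\Delta Q^{1/2}$. The second derivative of $\phi$ at $X$ in the direction $\Delta$ is
$$
2\operatorname{tr}\big(Q^{1/2}(F-\mu I)Q^{1/2}J^2\big)+\mu\operatorname{tr}J^2
\ \ge\ \mu\operatorname{tr}\big((I-Q)J^2\big)\ \ge\ 0 .
$$
Here we used $F-\mu I\succeq-\frac\mu2I$ and $Q\preceq I$. This proves convexity.

*Step 2: complementarity.* Let $X$ be a minimizer. The gradient of $\phi$ at $X$ is
$$
\Lambda:=\tau^2R^{-2}-QFQ-\mu Q(I-Q).
$$
Every direction $ww^T$ is feasible, so $\Lambda\succeq0$. The direction $I-X$ is also feasible, so $\operatorname{tr}(\Lambda(X-I))\le0$. Both factors are positive semidefinite, and therefore $\Lambda(X-I)=0$. Multiplying by $Q$ gives $\Lambda(I-Q)=0$.

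Since $H=\tau^2I-R\Lambda R$, item 1 follows. We also obtain
$$
Hv=\tau^2v\qquad\text{for all }v\in\mathcal V_0:=R^{-1}\operatorname{range}(I-Q). \tag{A.1}
$$
The subspace $\mathcal V_0$ has dimension $k$.

*Step 3: a determinant inequality.* Let $V\in\mathbb R^{s\times m}$ have orthonormal columns, with $\mathcal V\supseteq\mathcal V_0$. We claim that
$$
\det(V^THV)\le\delta\,(\sigma_1\cdots\sigma_m)^2,\qquad \delta:=\det\big(Q(2I-Q)\big). \tag{A.2}
$$
Note that $\delta=\prod_i\big(1-(1-t_i)^2\big)$. Hence $\delta\le1$, with strict inequality if $k\ge1$.

The subspace $R\mathcal V$ contains $\operatorname{range}(I-Q)$, so it is invariant under $Q$. Let $U$ be an orthonormal basis of it. Write $RV=UG$ and $QU=UT$, where $G$ is invertible and $T=U^TQU$. The eigenvalues of $T$ are the $k$ eigenvalues of $Q$ below one, together with $m-k$ ones. Thus $\det(T(2I-T))=\delta$.

Put $F_1:=U^TFU\succeq\frac\mu2I$ and $K:=T^{-1}-I\succeq0$. Then
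$$
V^THV=G^TT(F_1+\mu K)TG,\qquad V^TRFRV=G^TF_1G .
$$
If $\mu>0$, then $\mu F_1^{-1}\preceq2I$, and so
$$
\det(F_1+\mu K)=\det F_1\,\det\big(I+\mu K^{1/2}F_1^{-1}K^{1/2}\big)\le\det F_1\,\det(I+2K).
$$
If $\mu=0$, the inequality between the outer terms is immediate. Since $T^2(I+2K)=T(2I-T)$, we conclude that
$$
\det(V^THV)\le\delta\det(V^TRFRV).
$$
The eigenvalues of $RFR$ are $\sigma_i^2$. Cauchy interlacing now gives (A.2).

*Step 4: conclusion.* Suppose $k\ge1$, and take $\mathcal V=\mathcal V_0$. By (A.1) and (A.2),
$$
0<\tau^{2k}\le\delta(\sigma_1\cdots\sigma_k)^2 .
$$
Since $\delta<1$, it follows that $\tau^k<\sigma_1\cdots\sigma_k$. The means $(\sigma_1\cdots\sigma_m)^{1/m}$ are nonincreasing in $m$. Hence $k\ge y+1$ would imply $\tau<g_y$, which proves item 2.

By item 1 and (A.1), for every $m\ge k$ we can choose $m$ leading orthonormal eigenvectors of $H$ whose span contains $\mathcal V_0$. Applying (A.2) to them proves item 3. $\square$

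**Proof of Theorem 3.1.** In both cases of step 2 of the algorithm, $0\preceq Q\preceq I$ and $\operatorname{rank}(I-Q)\le y$. For $g_y>0$, this is Theorem 4.1. For $g_y=0$, it holds because $\operatorname{rank}F\le y$.

Assumption 1 gives $W^TAD=0$. The columns of (4.2) are therefore $A$-orthonormal, and $P_A^{\mathcal Y}=YY^TA$. The $i$th row of $Y^TAB$ is $\sqrt{1-t_i}\,u_i^TR$. Using $I-Q=\sum_{i\le y}(1-t_i)u_iu_i^T$, we find
$$
(I-P_A^{\mathcal Y})B=WQR-DLR,
$$
where $L\in\mathbb R^{y\times s}$ has rows $\sqrt{t_i(1-t_i)}\,u_i^T$. Note that $L^TL=Q(I-Q)$. Since $W^T\Theta D=0$ and $D^T\Theta D\preceq\mu I$,
$$
E(\mathcal Y)^TE(\mathcal Y)=RQFQR+RL^T(D^T\Theta D)LR\preceq R\big(QFQ+\mu Q(I-Q)\big)R . \tag{A.3}
$$

If $g_y=0$, then $F$ is singular, and $F\succeq\frac\mu2I$ forces $\mu=0$. Also $FQ=0$. Thus $E(\mathcal Y)=0$, and all claims hold.

If $g_y>0$, the right side of (A.3) is $H$. Item 1 of Theorem 4.1 gives (3.1), and hence (3.2) for $m\le y+1$. For $m>y+1$, item 3 gives
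$$
e_1\cdots e_m\le\sigma_1\cdots\sigma_m=\tilde\sigma_1\cdots\tilde\sigma_m .
$$

For nonnegative decreasing sequences, domination of all partial products implies domination of all partial sums. By Ky Fan's dominance theorem, the latter implies domination in every unitarily invariant norm [3, Chapters II and IV]. The Frobenius norm gives (3.3). $\square$

**Proof of Corollary 3.2.** Assumption 1 holds by Remark 1. Apply (3.1) to $Zc=B\Gamma^{-1}c$, and use
$$
\|C(I-P_A^{\mathcal Y})d\|\le\beta\|(I-P_A^{\mathcal Y})d\|_A\le\beta\|d\|_A. \qquad\square
$$

**Proof of Theorem 3.3.** We use the real form of Horn's theorem [11], [12, Section 3.6]. Let $\lambda_1\ge\dots\ge\lambda_m>0$ and $\sigma_1\ge\dots\ge\sigma_m>0$. If $\lambda_1\cdots\lambda_j\le\sigma_1\cdots\sigma_j$ for all $j$, with equality for $j=m$, then some real $m\times m$ matrix has eigenvalues $\lambda_i$ and singular values $\sigma_i$.

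We first construct a real matrix $M=T^{-1}\Omega T$ with singular values $\sigma_1,\dots,\sigma_s$. Here $\Omega\succeq0$ is to be diagonal, with its first $y+1$ entries at least $(1-\varepsilon)g_y$.

If $\sigma_{y+1}=0$ or $\sigma_{y+1}=\sigma_1$, take $T=I$ and $\Omega=\operatorname{diag}(\sigma_i)$. Otherwise, $\sigma_1\cdots\sigma_j>g_y^j$ for $1\le j\le y$. Choose distinct numbers $\lambda_1>\dots>\lambda_{y+1}\ge(1-\varepsilon)g_y$ with product $g_y^{y+1}$, close enough to $g_y$ that Horn's inequalities hold. The resulting matrix has distinct real eigenvalues, so it is diagonalizable over $\mathbb R$. Let $M$ be its direct sum with $\operatorname{diag}(\sigma_{y+2},\dots,\sigma_s)$.

Choose $W_0\in\mathbb R^{n\times s}$ with $W_0^TAW_0=I$, and set
$$
B_0:=W_0T,\qquad C:=T^{-1}\Omega W_0^TA .
$$
Then $CB_0=M$. For symmetric $S$ of rank at most $y$, put $S_0:=W_0^TASAW_0$. We have
$$
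C(I-SA)B_0=T^{-1}\Omega(I-S_0)T .
$$
This matrix has the same eigenvalues as the symmetric matrix $\Omega-\Omega^{1/2}S_0\Omega^{1/2}$. The second term has rank at most $y$, so it annihilates a unit vector supported on the first $y+1$ coordinates. The Rayleigh quotient of the symmetric matrix at this vector is at least $(1-\varepsilon)g_y$. The spectral norm dominates the spectral radius, and so
$$
\|C(I-SA)B_0\|\ge(1-\varepsilon)g_y .
$$

Finally, take a singular value decomposition $T=O_1\Gamma O_2^T$ and put $Z:=W_0O_1$. Then $Z$ is $A$-orthonormal and $Z\Gamma=B_0O_2$. The orthogonal factor $O_2$ changes neither the singular values nor the error norm. $\square$

**Proof of Theorem 3.4.** Let $\sigma>2$, and define
$$
v:=s^{-1/2}(1,\dots,1)^T,\qquad \Sigma:=I+(\sigma-1)vv^T,\qquad K:=\operatorname{diag}(2,4,\dots,2^s).
$$
Take $n=2s+1$, $A=I$, $\Gamma=I$, and
$$
Z=\begin{bmatrix}K^{1/2}\Sigma^{1/2}\\0\end{bmatrix},\qquad C=\begin{bmatrix}\Sigma^{1/2}K^{-1/2}&0\end{bmatrix}.
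$$
Then $CZ=\Sigma$ and $g_1=\sqrt\sigma$. A line in $\mathcal Z$ corresponds to a unit vector $p\in\mathbb R^s$. For any $h\ne0$, its output-error matrix is
$$
E=\Sigma^{1/2}(I-ab^T)\Sigma^{1/2},\qquad a:=hK^{-1/2}p,\quad b:=h^{-1}K^{1/2}p .
$$

We may assume $\|E\|\le\sqrt{2\sigma}$, since otherwise the claim holds for this line. Put $\rho:=(v^Ta)(v^Tb)$. From $v^TEv=\sigma(1-\rho)$ we get
$$
|1-\rho|\le\sqrt{2/\sigma}<1 . \tag{A.4}
$$
We can therefore choose $h$ so that $v^Ta=v^Tb=\sqrt\rho$. Projecting $Ev$ and $E^Tv$ onto $v^\perp$ and using $a^Tb=1$ gives
$$
2\|E\|^2\ge\sigma\rho\big(\|a\|^2+\|b\|^2-2\rho\big)=\sigma\rho\big(\|a-b\|^2+2-2\rho\big). \tag{A.5}
$$

Next, $a_ib_i=p_i^2\ge0$, so
$$
|a_i+b_i|=|a_i-b_i|+2\min\{|a_i|,|b_i|\}.
$$
With $r_i:=2^{i/2}/|h|$, the minimum equals $|p_i|\min\{r_i,r_i^{-1}\}$. Summing two geometric series gives $\sum_i\min\{r_i^2,r_i^{-2}\}\le4$. By the Cauchy–Schwarz inequality, the minima sum to at most $2$. Hence
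$$
2\sqrt\rho=v^T(a+b)\le\|a-b\|+4/\sqrt s . \tag{A.6}
$$
As $s,\sigma\to\infty$, (A.4)–(A.6) give $\|E\|^2/\sigma\ge2-o(1)$, uniformly in $p$. $\square$

**Proof of Theorem 3.5.** For $w\in\mathbb R^n$, put $r:=(I-P_A^{\mathcal Y})w$ and $p:=P_{A'}^{\mathcal Y}r$. Then
$$
(I-P_{A'}^{\mathcal Y})w=r-p,\qquad r^TAp=0,\qquad (r-p)^TA'p=0 .
$$
It follows that
$$
\|p\|_A^2=(r-p)^T(A'-A)p\le\varepsilon\big(\|r\|_A^2+\|p\|_A^2\big)^{1/2}\|p\|_A ,
$$
and so $\|p\|_A\le\varepsilon(1-\varepsilon^2)^{-1/2}\|r\|_A$.

For $w=Zc$, Theorem 3.1 now gives
$$
\|C(r-p)\|\le\|Cr\|+\sqrt\mu\,\|r\|_A\le\sqrt2\,\|r\|_\Theta\le\sqrt2\,g_y\|\Gamma^{-1}c\| .
$$
For $w=d$, we have
$$
\|C(r-p)\|\le\beta\big(\|r\|_A^2+\|p\|_A^2\big)^{1/2}\le\beta(1-\varepsilon^2)^{-1/2}\|d\|_A .
$$
Adding the two estimates proves the theorem. $\square$
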